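# How many Gaussians does a mixed Laplace approximation need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth posterior of dimension $d$ based on $n$ observations is close to one Gaussian law if $d^2\ll n$. Gaussian mixtures have been proposed for the zone $n^{1/2}\ll d\ll n$. This paper determines how large such mixtures must be. Every analytic log-concave posterior in this zone is close in total variation to a mixture of $\exp\{C(d^4/n)^{1/3}\}$ Gaussians with a common covariance, and the order of this exponent is optimal. For an error-in-operator model we find the exact order of the logarithm of the number of components, for the full and for the marginal posterior, with and without a common covariance. For the full posterior and unrestricted covariances it is $\min\{d^{5/2}/n,\ (d^7/n^2)^{1/5}\}$. In particular, the number of components jumps from one to more than $\exp(n^{1/4})$ as the dimension passes $n^{1/2}$.

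*AMS 2020 Subject Classification:* Primary 62F15. Secondary 62E17, 41A46.

## 1 Introduction

Consider a posterior on $\mathbb R^d$ with density proportional to $e^{f}$. Let $\upsilon^*$ maximize $f$, and put $\mathbb F=-\nabla^2f(\upsilon^*)$. The range of validity of the Laplace approximation $\mathcal N(\upsilon^*,\mathbb F^{-1})$ is by now well understood. Spokoiny (2023a) bounded its total variation error under the condition $d^3\ll n$, with $d$ an effective dimension. Katsevich (2023a), Kasprzak et al. (2025), and Katsevich and Spokoiny (2025) need only $d^2\ll n$, and the lower bound of Katsevich (2023b) shows that this condition cannot be removed. Past it, Katsevich and Katsevich (2026) approximate the posterior by polynomial images of a Gaussian law.

Spokoiny (2023b) proposed to keep Gaussian laws and to mix them. By conditioning on a nuisance variable, he approximates a marginal posterior by a continuous Gaussian mixture. On elliptic sets he then passes to a *homogeneous* mixture, whose components share one covariance. He suggests that mixtures may replace the single Gaussian when the full dimension lies between $n^{1/2}$ and $n$. Finite mixtures are also a common practical refinement of the Laplace approximation; see Bornkamp (2011).

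Every density is close to some Gaussian mixture, so the value of such an approximation depends on its size. Fix $\delta\in(0,1)$ and define

$$
N_\delta(P)=\min\Bigl\{N:\ \mathrm{TV}\Bigl(P,\sum_{j=1}^Nw_j\,\mathcal N(m_j,\Sigma_j)\Bigr)\le\delta\ \text{ for some mixture}\Bigr\},
$$

where $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Let $N^\circ_\delta(P)$ be the same quantity under the constraint $\Sigma_1=\dots=\Sigma_N$. Both numbers are affine invariant. We ask how fast they grow once a single Gaussian has failed, and how much is lost by homogenizing the covariance.

#### Motivation: a linear inverse problem with an uncertain operator

Suppose that $x\in\mathbb R^p$ is to be recovered from $z\approx A_ax$. The operator $A_a=I-\sum_{i\le p}a_iT_i$ depends on a nuisance vector $a\in\mathbb R^p$ known up to noise, as in Trabs (2018). Gaussian errors and a Gaussian prior lead to

$$
f(x,a)=-\frac n4\|z-A_ax\|^2-\frac n4\|x\|^2-\frac n2\|a\|^2 .\tag{1.1}
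$$

This is a parametric version of the error-in-operator posterior of Spokoiny (2023b). We take $z=0$, which puts the mode at the origin, and generic directions $T_i$. Given $a$, the posterior of $x$ is Gaussian, so the mixed Laplace approximation of the marginal is exact. It is not clear in advance whether it is economical.

#### Contribution of this paper

Theorem 3.1 gives the following orders for model (1.1). The last two columns apply above the threshold in the second column and for $p\ll n$.

| posterior | one Gaussian suffices if | $\log N_\delta$ | $\log N^\circ_\delta$ |
|---|---|---|---|
| full | $p\ll n^{1/2}$ | $\min\{p^{5/2}/n,\ (p^7/n^2)^{1/5}\}$ | $(p^4/n)^{1/3}$ |
| marginal of $x$ | $p\ll n^{2/3}$ | $p^2/n$ | $(p^3/n)^{1/2}$ |

All entries are sharp up to constant factors. The upper bound $(p^7/n^2)^{1/5}$ is proved for $p\le n^{1-\kappa}$, with any fixed $\kappa>0$. The lower bounds allow arbitrary weights, means and covariances, and any $\delta<1$.

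Theorem 2.4 covers all analytic log-concave posteriors. Up to an error $O(e^{-d})$, such a posterior is the convolution of a slightly contracted Laplace Gaussian with the law of a small random shift. The resulting bound $\log N_\delta^\circ\lesssim(d^4/n)^{1/3}$ is attained by (1.1).

The closest work on the size of mixtures treats different questions. Ma et al. (2024) find the optimal number of components for univariate location mixtures. Huix et al. (2024) bound the error of variational inference with homogeneous mixtures, assuming that the posterior is such a mixture; Theorem 2.4 derives an approximate representation of this kind from smoothness. Eldan (2018) and Eldan et al. (2020) approximate high-dimensional measures by mixtures of Gaussian shifts in Wasserstein distance. I know of no earlier sharp bounds on $N_\delta$ or $N^\circ_\delta$ in the zone $n^{1/2}\ll d\ll n$.

Several tools are classical. Continuous mixtures are discretized by Maurey's sampling argument (Pisier, 1981), and the first step of the lower bound parallels the converse of Han and Verdú (1993). The auxiliary Gaussian variables are Hubbard–Stratonovich transforms. Appendix A uses the shrinking domains of Nagumo (1942).

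#### Organization of the paper

Section 2 contains the general upper bounds and the tool for lower bounds. Section 3 treats model (1.1). Appendix A runs the heat flow backward with dimension-free estimates, and Appendix B collects the facts needed about a random tensor.

## 2 Gaussian mixtures for a smooth posterior

Below $\gamma$ denotes the standard normal law and its density. All limits are taken as $n\to\infty$. We write $a\lesssim b$ if $a\le Cb$ for large $n$, and $a\asymp b$ if also $b\lesssim a$. Constants depend only on $\delta$, and on $\kappa$ where it appears.

We use three standard properties of a law $\mu$ with density $e^{-V}$ on a convex set, where $\nabla^2V\ge I/2$; see Bakry et al. (2014).

- The Poincaré inequality $\operatorname{Var}_\mu S\le2\,\mathbb E_\mu\|\nabla S\|^2$ holds. It also holds for every Gaussian law with covariance at most $2I$.
- The log-Sobolev inequality $\mathrm{KL}(Q,\mu)\le\mathbb E_Q\|\nabla\log(dQ/d\mu)\|^2$ holds.
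- An $\ell$-Lipschitz function $S$ satisfies $\mathbb E_\mu e^{S-\mathbb E_\mu S}\le e^{\ell^2}$.

### 2.1 Setup and concentration

Let $f:\mathbb R^d\to[-\infty,\infty)$ be concave, with $\mathbb F>0$. The posterior $P$ of $u=\mathbb F^{1/2}(\upsilon-\upsilon^*)$ has density proportional to $e^{-W}\gamma$, where

$$
W(u)=f(\upsilon^*)-f(\upsilon^*+\mathbb F^{-1/2}u)-\|u\|^2/2 .
$$

Smoothness is expressed by one condition.

**(A)** *The function $W$ extends holomorphically from the real ball $\|u\|<\sqrt n$ to the complex ball of the same radius, and $|W(u)|\le\|u\|^3/\sqrt n$ there.*

For example, let $f=-n_0h$, where $h$ is holomorphic and bounded on a complex ball of fixed radius around $\upsilon^*$ and $\nabla^2h(\upsilon^*)\ge cI$. Then (A) holds with $n\asymp n_0$.

Put $\tau=n^{-1/2}$, $\varepsilon=\sqrt{d/n}$ and $D=\{u:\|u\|\le4\sqrt d\}$. We assume $d\to\infty$ and $\varepsilon\to0$. Let $W_3$ be the cubic part of $W$. Cauchy's estimates give, for $y\in\mathbb R^d$ and $u\in D$,

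$$
\|\nabla^2W_3(y)\|\lesssim\tau\|y\|,\qquad \|\nabla^2W(u)\|\lesssim\varepsilon,\qquad\|\nabla(W-W_3)(u)\|\lesssim\varepsilon^2\sqrt d .\tag{2.1}
$$

**Lemma 2.1.** *Under (A), $P(D^c)\le e^{-d}$ for large $n$.*

*Proof.* On $D$ we have $|W|\le64\varepsilon d\le d$. The convex function $V=\|u\|^2/2+W$ vanishes at zero, so $V\ge7ds$ on the boundary of $sD$ for $s\ge1$. Hence

$$
\int_{D^c}e^{-V}\le\operatorname{vol}(D)\int_1^\infty d\,s^{d-1}e^{-7ds}\,ds\le(32\pi e)^{d/2}e^{-7d}.
$$

It remains to divide by $\int_De^{-V}\ge e^{-d}(2\pi)^{d/2}/2$. ∎

### 2.2 From a continuous mixture to a finite one

**Lemma 2.2.** *(i) Let $Q$ be a mixture of laws $\mathcal N(m,I+B)$ with $\|B\|\le1/2$ and $2\|m\|^2+\|B\|_{\rm Fr}^2\le L$. For each $N$, some average of $N$ of its components is within $e^{L/2}N^{-1/2}$ of $Q$ in total variation.*

*(ii) Let a pair $(U,Y)$ have a density proportional to*

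$$
\mathbf 1_D(u)\,\gamma(u)\,h(y)\exp\{\langle b_y,u\rangle-u^\top Q_yu/2\}.
$$

*Suppose that $\|b_Y\|\le\ell\sqrt d$ and $\|Q_Y\|\le\ell$ with probability tending to one, where $\ell\to0$. Then every law $P$ within $\delta/2$ of the law of $U$ satisfies $\log N_\delta(P)\lesssim1+\ell^2d$.*

*Proof.* (i) Each component density $g$ satisfies

$$
\int g^2/\gamma=\det(I-B^2)^{-1/2}\exp\{m^\top(I-B)^{-1}m\}\le e^L .
$$

Draw $N$ components independently from the mixing law and let $\bar g$ be their average. Then $\mathbb E\|\bar g-Q\|_{L^1}^2\le\mathbb E\int(\bar g-Q)^2/\gamma\le e^L/N$.

(ii) For $y$ satisfying the two bounds, the conditional law of $U$ is the restriction to $D$ of $\mathcal N\bigl((I+Q_y)^{-1}b_y,(I+Q_y)^{-1}\bigr)$. These Gaussians give $D$ mass $1-o(1)$, uniformly in such $y$. So the law of $U$ is within $o(1)$ of a mixture as in (i) with $L\lesssim\ell^2d$. ∎

### 2.3 Upper bounds

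The first result does not use concavity.

**Proposition 2.3.** *Let $P\propto e^{-W}\gamma$. Suppose that $W$ is holomorphic near the complex ball $\|u\|\le2\rho$, that $|W|\le d$ on this ball, and that $\rho^2/d\to\infty$. Then there are $t\asymp d/\rho^2$ and a law $\mu$ supported in $\{\|m\|^2\le Ctd\}$ such that*

$$
\mathrm{TV}\bigl(P,\ \mu*\mathcal N(0,(1-t)I)\bigr)\lesssim P(\|u\|>\rho/4)+e^{-d}.
$$

*If the right side tends to zero, then $\log N_\delta^\circ(P)\lesssim1+d^2/\rho^2$.*

*Proof.* Apply Proposition A.1 to $F(w)=W(\rho w)/d$. Put $s=\sigma_0\rho^2/d$, and let $\varphi_s$ be the density of $\mathcal N(0,sI)$. We obtain a function $h\ge0$ supported in $\|z\|\le\rho/2$ with

$$
e^{-W(u)}=(1+O(e^{-d}))\int h(z)\varphi_s(z-u)\,dz,\qquad\|u\|\le\rho/4 .
$$

For $t=1/(1+s)$, completing the square gives $\gamma(u)\varphi_s(z-u)=\varphi_{1+s}(z)\varphi_{1-t}(u-tz)$. On the ball $\|u\|\le\rho/4$, the density of $P$ is therefore proportional to a mixture of the laws $\mathcal N(tz,(1-t)I)$, up to a factor $1+O(e^{-d})$. Here $\|tz\|^2\lesssim td$, so each component gives this ball mass at least $1-e^{-d}$. This proves the first claim. The second follows from Lemma 2.2(i). ∎

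**Theorem 2.4.** *Let $f$ be concave, let (A) hold, and let $n^{1/2}\ll d\ll n$. Then $P$ is within $O(e^{-d})$ of a convolution $\mu*\mathcal N(0,(1-t)I)$, where $t\asymp(d/n)^{1/3}$ and $\mu$ is supported in $\{\|m\|^2\le Ctd\}$. Moreover,*

$$
\log N_\delta^\circ(P)\lesssim\Bigl(\frac{d^4}n\Bigr)^{1/3},\qquad
\log N_\delta(P)\lesssim\min\Bigl\{\frac{d^{5/2}}n,\ \Bigl(\frac{d^4}n\Bigr)^{1/3}\Bigr\}.
$$

*Proof.* Use Proposition 2.3 with $2\rho=(d\sqrt n)^{1/3}$, together with Lemma 2.1. This gives everything except the bound $d^{5/2}/n$, which is the smaller one only if $d\le n^{4/7}$.

In that range take $t=C_1\varepsilon^2\sqrt d$ with a large constant $C_1$. Then $t\to0$ and $\varepsilon\lesssim t$. Define $g(u)=\sqrt t\,u-\nabla W_3(u)/(3\sqrt t)$. By Euler's identity,

$$
\frac{\|g(u)\|^2-t\|u\|^2}2=-W_3(u)+\frac{\|\nabla W_3(u)\|^2}{18t}.
$$

Let $U$ have the law $P'\propto\mathbf 1_D\gamma\exp\{(\|g\|^2-t\|u\|^2)/2\}$, and let $P_D$ be $P$ conditioned on $D$. By (2.1), the gradient of $\log(dP'/dP_D)$ is $O(\varepsilon^2\sqrt d/t)=O(1/C_1)$. The log-Sobolev inequality for $P_D$, Pinsker's inequality and Lemma 2.1 give $\mathrm{TV}(P,P')\le\delta/2$ if $C_1$ is large enough.

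Given $U=u$, draw $Y\sim\mathcal N(g(u),I)$. The joint density has the form required in Lemma 2.2(ii), with

$$
b_y=\sqrt t\,y,\qquad Q_y=tI+\nabla^2W_3(y)/(3\sqrt t).
$$

Since $\|g\|\lesssim\sqrt{td}$ on $D$, we have $\|Y\|\le2\sqrt d$ with probability tending to one. The lemma applies with $\ell\lesssim\sqrt t+\varepsilon/\sqrt t\lesssim\sqrt t$. It yields $\log N_\delta(P)\lesssim td\asymp d^{5/2}/n$. ∎

### 2.4 What a small mixture must contain

A small mixture that approximates $P$ has a component which is not far from $\gamma$ and gives substantial mass to any prescribed typical set of $P$. For a covariance $\Sigma$, let $B(\Sigma)=\min(\Sigma,2I)-I$, where the minimum acts on the eigenvalues. Thus $\|B(\Sigma)\|\le1$.

**Lemma 2.5.** *Let $P$ be any law with $\mathrm{KL}(P,\gamma)\le H$, and let $\mathrm{TV}\bigl(P,\sum_{j\le N}w_j\mathcal N(m_j,\Sigma_j)\bigr)\le\delta$. Put $\eta=(1-\delta)/8$ and $L=1+H+\log N$. For every set $E$ with $P(E)\ge1-\eta$, there are an index $j$ and a vector $m$ such that $B=B(\Sigma_j)$ satisfies*

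$$
\|m\|^2+\|B\|_{\rm Fr}^2\lesssim L,\qquad\mathcal N(m,I+B)(E)\ge\eta .
$$

*Proof.* We have $\mathbb E_P(\log dP/d\gamma)_+\le H+1$. So the set $E'=E\cap\{\log dP/d\gamma\le(H+1)/\eta\}$ has $P$-probability at least $1-2\eta$. The minimum of $P$ and the mixture has total mass at least $8\eta$, hence mass at least $6\eta$ on $E'$. Singular components contribute nothing to it, and those with $w_j\le\eta/N$ contribute at most $\eta$. Some remaining component $G=\mathcal N(m_j,\Sigma_j)$ therefore has $\int_{E'}\min(P/w_j,G)\ge5\eta$. For some $L_1\lesssim L$, the measure

$$
\mu=\mathbf 1_E\min(G,e^{L_1}\gamma)
$$

thus has mass at least $5\eta$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma_j$, and let $e$ be a top unit eigenvector. Choose $r\lesssim\sqrt L$ with $\gamma(|\langle e,u\rangle|>r)\le\eta e^{-L_1}$. Then $4\eta\le G(|\langle e,u\rangle|\le r)\le r/\sqrt{\lambda_1}$, so $\lambda_1\lesssim L$.

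Next put $\ell=\log dG/d\gamma$. Markov's inequality under $\gamma$ gives $\mu(\ell>L_1-\log\eta)\le\eta$, whence $G(\ell\le L_1-\log\eta)\ge4\eta$. With $\psi(\lambda)=\lambda-1-\log\lambda$,

$$
\mathcal K:=\mathbb E_G\ell=\tfrac12\|m_j\|^2+\tfrac12\sum_i\psi(\lambda_i),\qquad
\operatorname{Var}_G\ell=m_j^\top\Sigma_jm_j+\tfrac12\sum_i(\lambda_i-1)^2 .
$$

The inequality $(\lambda-1)^2\le2\max(1,\lambda)\psi(\lambda)$ shows that $\operatorname{Var}_G\ell\lesssim L\mathcal K$. Chebyshev's inequality gives $\mathcal K\lesssim L+\sqrt{L\mathcal K}$, so $\mathcal K\lesssim L$. The inequality for $\psi$ also gives $\|B\|_{\rm Fr}^2+\operatorname{tr}(\Sigma_j-2I)_+\lesssim\mathcal K$.

Finally, $G$ is the average of $\mathcal N(m,I+B)$ over $m\sim\mathcal N(m_j,(\Sigma_j-2I)_+)$, and $\mathbb E\|m\|^2\lesssim L$. Discard the values with $\|m\|^2>CL$, which have probability at most $\eta$. Since $G(E)\ge5\eta$, one of the other values has the required property. ∎

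We shall combine this with the following form of Chebyshev's inequality. If $G(E)\ge\eta$ and a statistic $S$ maps $E$ into an interval $\mathcal I$, then

$$
\operatorname{dist}(\mathbb E_GS,\mathcal I)\lesssim(\operatorname{Var}_GS)^{1/2}.\tag{2.2}
$$

## 3 Error-in-operator model

### 3.1 The model and the main result

Let $g_{ijk}$, $i,j,k\le p$, be independent standard normal variables. Define the symmetric tensor

$$
T_{ijk}=(6p)^{-1/2}(g_{ijk}+g_{ikj}+g_{jik}+g_{jki}+g_{kij}+g_{kji}).
$$

Its slices $T_i=(T_{ijk})_{j,k}$ are the directions in (1.1). Write $T_a=\sum_ia_iT_i$, so that $T_ax=T_xa$. In this section $\tau=n^{-1/2}$ and $\varepsilon=\sqrt{p/n}$. After multiplying the variables by $\sqrt n$, the posterior (1.1) with $z=0$ becomes

$$
\pi(x,a)\propto\exp\{-x^\top K_ax/2-\|a\|^2/2\},\qquad K_a=I-R+R^2/2,\quad R=\tau T_a .
$$

Note that $K_a\ge I/2$. We write $u=(x,a)$, and denote the marginals by $\pi_x$ and $\pi_a$.

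**Theorem 3.1.** *Let $p\to\infty$ and $p/n\to0$. With probability tending to one over $T$, the following hold.*

*(i) If $p\ll n^{1/2}$, then $N_\delta(\pi)=1$. If $p\gg n^{1/2}$, then*

$$
\log N^\circ_\delta(\pi)\asymp\Bigl(\frac{p^4}n\Bigr)^{1/3},\qquad
\log N_\delta(\pi)\gtrsim\min\Bigl\{\frac{p^{5/2}}n,\ \Bigl(\frac{p^7}{n^2}\Bigr)^{1/5}\Bigr\}.
$$

*The last bound is two-sided if $p\le n^{1-\kappa}$ for a fixed $\kappa>0$.*

*(ii) If $p\ll n^{2/3}$, then $N_\delta(\pi_x)=1$. If $p\gg n^{2/3}$, then*

$$
\log N^\circ_\delta(\pi_x)\asymp\Bigl(\frac{p^3}n\Bigr)^{1/2},\qquad\log N_\delta(\pi_x)\asymp\frac{p^2}n .
$$

The proof occupies Sections 3.2–3.5. For a matrix $B$ put $T[B]=(\operatorname{tr}T_iB)_{i\le p}$ and $\Phi(B)=\sum_iT_iBT_i$. By Lemma B.1 we may assume that, for all $a$ and $B$,

$$
\|T_a\|\lesssim\|a\|,\qquad\|T_a\|_{\rm Fr}^2\gtrsim p\|a\|^2,\qquad\|\Phi(B)-(\operatorname{tr}B)I\|_{\rm Fr}\le\theta\|B\|_{\rm Fr},\quad\theta=p^{2/3}.\tag{3.1}
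$$

Consequently $\|T[B]\|\lesssim\sqrt p\|B\|_{\rm Fr}$ and $\|\Phi(B)\|_{\rm Fr}\lesssim p\|B\|_{\rm Fr}$. The matrix $M=\Phi(I)$ satisfies $a^\top Ma=\|T_a\|^2_{\rm Fr}$, so $\|M\|\lesssim p$. The symbol $\mathbb E_T$ always denotes the unconditional expectation over $T$.

### 3.2 The nuisance marginal and the subcritical case

Let $\phi$ be Lipschitz and fix $a$. The function $\operatorname{tr}\phi(T_a)$ of the array $(g_{ijk})$ has Lipschitz constant at most $\sqrt6\,\mathrm{Lip}(\phi)\|a\|$. Hence $\zeta=\operatorname{tr}\phi(T_a)-\mathbb E_T\operatorname{tr}\phi(T_a)$ satisfies

$$
1\le\mathbb E_Te^{\lambda\zeta}\le\exp\{C\lambda^2\,\mathrm{Lip}(\phi)^2\|a\|^2\},\qquad\lambda\in\mathbb R .\tag{3.2}
$$

By orthogonal invariance, $\mathbb E_T\operatorname{tr}\phi(T_a)$ depends only on $\|a\|$. Decompose $\frac12\log\det K_a=\Lambda_0(a)+\zeta_0(a)$ into its mean over $T$ and its fluctuation. Define the deterministic radial law $\nu\propto e^{-\Lambda_0}\gamma$.

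**Lemma 3.2.** *We have $\|\nabla^2\Lambda_0\|\lesssim\varepsilon^2$ and $\mathbb E_\nu\|a\|^2=p+O(\varepsilon^2p)$. In probability, $\int e^{-\zeta_0}d\nu\to1$ and $\mathrm{TV}(\pi_a,\nu)\to0$. Under (3.1),*

$$
\mathrm{KL}(\pi,\gamma)\lesssim\varepsilon^2p,\qquad\mathrm{KL}(\pi_x,\gamma)\lesssim\varepsilon^4p .\tag{3.3}
$$

*Proof.* The function $\phi(\lambda)=\log(1-\lambda+\lambda^2/2)$ has bounded first and second derivatives. Traces of convex functions are convex. Applied to $C\lambda^2\pm\phi(\lambda)$, this bounds the second derivative of $\operatorname{tr}\phi(\tau T_a)$ in a direction $h$ by $C\tau^2\|T_h\|_{\rm Fr}^2$. Taking expectations gives $\|\nabla^2\Lambda_0\|\lesssim\varepsilon^2$. The second moment follows from $\mathbb E_\nu\langle a,a+\nabla\Lambda_0(a)\rangle=p$ and $\nabla\Lambda_0(0)=0$.

Next, $d\pi_a/d\nu\propto e^{-\zeta_0}$. Both limits follow from (3.2), which gives

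$$
\mathbb E_T\int(e^{-\zeta_0}-1)^2d\nu\le\int(e^{C\tau^2\|a\|^2}-1)\,d\nu\to0 .
$$

Under (3.1), $|\log\det K_a|\lesssim\varepsilon\sqrt p\,\|a\|$. Thus $d\pi_a/d\gamma\le\exp\{C\varepsilon(p+\|a\|^2)\}$, and $\mathbb E_\pi\|u\|^6\lesssim p^3$. The gradient of $\log d\pi/d\gamma$ is $O(\tau\|u\|^2+\tau^2\|u\|^3)$, so the log-Sobolev inequality gives the first bound in (3.3).

For the second, note that $\nabla\log d\pi_x/d\gamma=\mathbb E_\pi[Rx-R^2x/2\mid x]$. Given $x$, the vector $a$ is Gaussian with precision $I+\tau^2T_x^2/2$ and mean $(I+\tau^2T_x^2/2)^{-1}\tau T_xx/2$. As $Rx=\tau T_xa$, the gradient is $O(\tau^2\mathbb E_\pi[\|u\|^3\mid x])$. Apply the log-Sobolev inequality again. ∎

Since $\varepsilon^2p=p^2/n$ and $\varepsilon^4p=p^3/n^2$, Pinsker's inequality proves both subcritical statements of Theorem 3.1.

### 3.3 Cubic and quartic test statistics

Put $\omega(u)=x^\top T_ax$ and

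$$
\Gamma_u=\tfrac12\nabla^2\omega(u)=\begin{pmatrix}T_a&T_x\\T_x&0\end{pmatrix},\qquad\Gamma_j=\Gamma_{e_j},\qquad\widetilde M=\sum_{j\le2p}\Gamma_j^2 .
$$

Again $\|\Gamma_u\|\lesssim\|u\|$ and $\|\widetilde M\|\lesssim p$. Define

$$
\begin{aligned}
S_3&=\omega(u)-\operatorname{tr}T_a,\\
S_4&=\textstyle\sum_j(u^\top\Gamma_ju-\operatorname{tr}\Gamma_j)^2-4u^\top\widetilde Mu+2\operatorname{tr}\widetilde M,\\
S_4^x&=\textstyle\sum_i(x^\top T_ix-\operatorname{tr}T_i)^2-4x^\top Mx+2\operatorname{tr}M .
\end{aligned}
$$

The posterior makes $S_3$ large. A Gaussian can imitate this cheaply through its covariance, but it then makes $S_4$ large, which the posterior does not. The mechanism resembles Pearson's inequality between skewness and kurtosis.

**Lemma 3.3.** *Let $G=\mathcal N(m,I+B)$, possibly singular, with $\|B\|\le1$ and $\|m\|^2\lesssim p$. If $G$ is a law on $\mathbb R^{2p}$ and $v=(\operatorname{tr}\Gamma_jB)_j$, then*

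$$
\mathbb E_GS_3=\omega(m)+\langle m,v\rangle,\qquad
\mathbb E_GS_4=\|v+\Gamma_mm\|^2+2\sum_j\operatorname{tr}(\Gamma_jB\Gamma_jB)+4\operatorname{tr}(B\Gamma_m^2).\tag{3.4}
$$

*If $G$ is a law on $\mathbb R^p$, then*

$$
\mathbb E_GS_4^x=\|T[B]+T_mm\|^2+2\operatorname{tr}(B\Phi(B))+4m^\top\Phi(B)m,\tag{3.5}
$$

*where $m^\top\Phi(B)m=\operatorname{tr}(BT_m^2)$. The standard deviation of $S_3$ is $O(p)$, and those of $S_4$ and $S_4^x$ are $O(p^{3/2})$.*

*Proof.* The first identity is Taylor's formula for $\omega$ at $m$. With $\Sigma=I+B$, the variable $u^\top\Gamma_ju-\operatorname{tr}\Gamma_j$ has mean $v_j+m^\top\Gamma_jm$ and variance $2\operatorname{tr}(\Gamma_j\Sigma\Gamma_j\Sigma)+4m^\top\Gamma_j\Sigma\Gamma_jm$. Sum over $j$ and use $\sum_j\Gamma_jmm^\top\Gamma_j=\Gamma_m^2$. The terms containing $\widetilde M$ cancel, which gives (3.4). The same computation gives (3.5).

Finally, $\|\nabla S_3\|\lesssim\|u\|^2+p$ and $\|\nabla S_4\|\lesssim(\|u\|^2+p)\|u\|$, and likewise for $S_4^x$. Apply the Poincaré inequality. ∎

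**Lemma 3.4.** *Fix $\eta'>0$, a vector $w$ and a symmetric matrix $\Psi$. For large $n$, each of the following holds with $\pi$-probability at least $1-\eta'$, with constants depending only on $\eta'$:*

$$
\bigl|\|a\|^2-p\bigr|\lesssim\varepsilon^2p+\sqrt p,\qquad|\langle w,u\rangle|\lesssim\|w\|,\qquad|x^\top\Psi x-\operatorname{tr}\Psi|\lesssim(1+\varepsilon^2\sqrt p)\|\Psi\|_{\rm Fr},\tag{3.6}
$$

$$
S_3\ge c\,\varepsilon p^{3/2}-Cp,\qquad S_4\le C(\varepsilon^2p^2+p^{3/2}),\qquad S_4^x\ge c\,\varepsilon^2p^2-Cp^{3/2}.\tag{3.7}
$$

*Proof.* By Lemma 3.2 we may take $a\sim\nu$ and $x\mid a\sim\mathcal N(0,I+B_a)$, where $B_a=K_a^{-1}-I$. The first two bounds follow from the Poincaré inequality and the symmetry of $\nu$. With probability tending to one, $p/2\le\|a\|^2\le2p$. On this event $\|R\|\lesssim\varepsilon$ and $\|B_a-R\|\lesssim\varepsilon^2$.

Given $a$, the variable $x^\top\Psi x-\operatorname{tr}\Psi$ has variance $O(\|\Psi\|_{\rm Fr}^2)$ and mean $\tau\langle T[\Psi],a\rangle+O(\varepsilon^2\sqrt p\|\Psi\|_{\rm Fr})$. The linear term has second moment $O(\varepsilon^2\|\Psi\|_{\rm Fr}^2)$ under $\nu$. This proves (3.6).

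The conditional law of $u$ is Gaussian with $m=(0,a)$ and $B=\operatorname{diag}(B_a,-I)$. By Lemma 3.3, it suffices to bound the conditional means. First,

$$
\mathbb E[S_3\mid a]=\operatorname{tr}(T_aB_a)=\tau\|T_a\|_{\rm Fr}^2+O(\varepsilon^2p^{3/2})\gtrsim\varepsilon p^{3/2}.
$$

As $\operatorname{tr}(T_aB_a)=\langle a,T[B_a]\rangle$, this also gives $\|T[B_a]\|\gtrsim\varepsilon p$. By (3.1), $\operatorname{tr}(B_a\Phi(B_a))$ lies between $-C\theta\varepsilon^2p$ and $C\varepsilon^2p^2$. Therefore

$$
\mathbb E[S_4^x\mid a]=\|T[B_a]\|^2+2\operatorname{tr}(B_a\Phi(B_a))\asymp\varepsilon^2p^2 .
$$

Finally, (3.4) gives

$$
\mathbb E[S_4\mid a]=\mathbb E[S_4^x\mid a]+4\operatorname{tr}\{(T_a^2-M)B_a\}=4\tau\operatorname{tr}(T_a^3-MT_a)+O(\varepsilon^2p^2).
$$

The first term on the right is odd in $a$ and has gradient $O(\tau p(\|a\|^2+p))$. Under $\nu$ it has mean zero and standard deviation $O(\varepsilon p^{3/2})$. ∎

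### 3.4 Lower bounds

Take a mixture with $N$ components within $\delta$ of $\pi$ or of $\pi_x$. We apply Lemma 2.5 with $H=C\varepsilon^2p$ or $H=C\varepsilon^4p$, respectively. In each case $1+H$ is of smaller order than the claimed bound, so it suffices to prove that bound for $L=1+H+\log N$. We may assume $L\le p$.

The set $E$ will be the intersection of at most four events from Lemma 3.4. Lemma 2.5 supplies $G=\mathcal N(m,I+B)$ with $\|m\|^2+\|B\|^2_{\rm Fr}\lesssim L$, and (2.2) transfers the inequalities defining $E$ to expectations under $G$.

**Full posterior, arbitrary covariances.** Here $\varepsilon^2p\to\infty$. Use the events for $\|a\|^2$, $S_3$ and $S_4$, and split $B$ into $p\times p$ blocks. We have $\mathbb E_G\|a\|^2=p+\operatorname{tr}B_{22}+O(L)$, $\operatorname{Var}_G\|a\|^2\lesssim p$ and $L\gtrsim\varepsilon^2p$. Hence $|\operatorname{tr}B_{22}|\lesssim L+\sqrt p$. By (3.1),

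$$
\begin{aligned}
\sum_j\operatorname{tr}(\Gamma_jB\Gamma_jB)&=\operatorname{tr}(B_{11}\Phi(B_{11}))+2\operatorname{tr}(B_{11}\Phi(B_{22}))+2\operatorname{tr}(B_{12}\Phi(B_{12}))\\
&=(\operatorname{tr}B_{11})^2+2\operatorname{tr}B_{11}\operatorname{tr}B_{22}+2(\operatorname{tr}B_{12})^2+O(\theta L)\\
&\ge-(\operatorname{tr}B_{22})^2-C\theta L .
\end{aligned}
$$

Also $\|\Gamma_mm\|\lesssim L$ and $|\operatorname{tr}(B\Gamma_m^2)|\lesssim\sqrt p\,L^{3/2}$. Note that $L^2\le\sqrt p\,L^{3/2}$ and $\theta L\le p+\sqrt p\,L^{3/2}$. The upper bound on $S_4$ and (3.4) therefore give

$$
\|v\|^2\lesssim\varepsilon^2p^2+p^{3/2}+\sqrt p\,L^{3/2}.
$$

Since $p=o(\varepsilon p^{3/2})$, the lower bound on $S_3$ gives

$$
\varepsilon p^{3/2}\lesssim L^{3/2}+|\langle m,v\rangle| .\tag{3.8}
$$

Squaring and inserting the bound on $v$, we obtain $\varepsilon^2p^3\lesssim L(\varepsilon^2p^2+p^{3/2}+\sqrt p\,L^{3/2})$. Thus

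$$
L\gtrsim\min\{\varepsilon^2p^{3/2},\ \varepsilon^{4/5}p\}=\min\{p^{5/2}/n,\ (p^7/n^2)^{1/5}\}.
$$

**Full posterior, common covariance.** Now $B=B(\Sigma)$ and $v$ are known before $E$ is chosen. Use the events for $S_3$ and for $\langle v,u\rangle$. The latter gives $|\langle m,v\rangle|\lesssim\|v\|\lesssim\sqrt{pL}\le p$. By (3.8), $L\gtrsim\varepsilon^{2/3}p=(p^4/n)^{1/3}$.

**Marginal posterior, arbitrary covariances.** Here $\varepsilon^2\sqrt p\to\infty$, so the event for $S_4^x$ gives

$$
\mathbb E_GS_4^x\gtrsim\varepsilon^2p^2 .\tag{3.9}
$$

Each term of (3.5) is $O(pL)$. Hence $L\gtrsim\varepsilon^2p=p^2/n$.

**Marginal posterior, common covariance.** We keep (3.9) and $L\gtrsim\varepsilon^2p$. As $B$ is known in advance, we may add the third event of (3.6) for each of

$$
\Psi_1=I,\qquad\Psi_2=T_{T[B]},\qquad\Psi_3=\Phi(B)-(\operatorname{tr}B)I .
$$

Under $G$, the form $x^\top\Psi x$ has standard deviation $O(\|\Psi\|_{\rm Fr}+\sqrt L\|\Psi\|)$. For these three matrices we therefore get

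$$
|\operatorname{tr}(\Psi B)+m^\top\Psi m|\lesssim\varepsilon^2\sqrt p\,\|\Psi\|_{\rm Fr}+\sqrt L\,\|\Psi\| .
$$

For $\Psi_1$ this gives $|\operatorname{tr}B|\lesssim L$. For $\Psi_2$ we have $\operatorname{tr}(\Psi_2B)=\|T[B]\|^2$, and it gives $\|T[B]\|\lesssim L$. For $\Psi_3$ we have $\|\Psi_3\|_{\rm Fr}\lesssim\theta\sqrt L$, so both $\operatorname{tr}(\Psi_3B)$ and $m^\top\Psi_3m$ are $O(\theta L)$.

Now (3.5) and (3.9) yield $\varepsilon^2p^2\lesssim L^2+\theta L$. Since $\varepsilon p\gg p^{3/4}\gg\theta$, we conclude that $L\gtrsim\varepsilon p=(p^3/n)^{1/2}$.

### 3.5 Upper bounds

**Marginal posterior.** By Lemma 3.2, $\pi_x$ is within $o(1)$ of a mixture of the laws $\mathcal N(0,I+B_a)$ with $\|B_a\|\lesssim\varepsilon$. Lemma 2.2(i) gives $\log N_\delta(\pi_x)\lesssim\varepsilon^2p$.

Integrating out $a$ shows that $\pi_x\propto e^{-W_x}\gamma$, where

$$
W_x(x)=\tfrac12\operatorname{tr}\log(I+\tau^2T_x^2/2)-\tfrac{\tau^2}8\,x^\top T_x(I+\tau^2T_x^2/2)^{-1}T_xx .
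$$

This function is holomorphic for $\tau\|x\|\le c$, and there $|W_x|\lesssim\tau^2(p\|x\|^2+\|x\|^4)$. Proposition 2.3 applies with $2\rho=c'(pn)^{1/4}$ and a small $c'$. Its tail term tends to zero because $\mathbb E_\pi\|x\|^2\le2p$. Hence $\log N_\delta^\circ(\pi_x)\lesssim(p^3/n)^{1/2}$.

**Full posterior, general bounds.** We have $\pi\propto e^{-W}\gamma$ with the polynomial $W=-\tau x^\top T_ax/2+\tau^2x^\top T_a^2x/4$. Restrict $\pi$ to the ball $\|u\|<\sqrt{cn}$, which changes it by $o(1)$. For small $c$, (3.1) shows that the restriction is log-concave and satisfies (A) with $cn$ in place of $n$. Theorem 2.4 gives the bounds $(p^4/n)^{1/3}$ and $p^{5/2}/n$.

The next result completes the proof of Theorem 3.1. The auxiliary variable in Theorem 2.4 left a quartic error. Here several auxiliary variables, with covariances depending on $a$, cancel the errors to any prescribed order.

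**Proposition 3.5.** *If $n^{1/2}\ll p\le n^{1-\kappa}$, then $\log N_\delta(\pi)\lesssim\varepsilon^{4/5}p$ with probability tending to one.*

*Proof.* Put $t=\varepsilon^{4/5}$ and $Z=R/t$, and define $D$ with $d=2p$. On $D$ we have $\|Z\|\lesssim\varepsilon/t=t^{1/4}\to0$.

*Step 1: a rational identity.* Fix an integer $J\ge6/\kappa$. A Vandermonde system determines numbers $c_1,\dots,c_J$ with $\sum_jc_j/(1+j^2z^2)=1+O(z^{2J})$. Put $c_0=2\max_j|c_j|$. Each polynomial $c_0(1+j^2z^2)+c_j(z-tz^2/2)$ is positive, so it is a sum of two squares of affine functions with bounded coefficients. Divide it by $1+j^2z^2$ and sum over $j$. We obtain bounded numbers $\alpha_l,\beta_l,k_l$, $l\le2J$, such that

$$
r(z):=\sum_{l}\frac{(\alpha_l+\beta_lz)^2}{1+k_l^2z^2}-Jc_0=(z-tz^2/2)\bigl(1+O(z^{2J})\bigr).
$$

Uniformly on $D$, this gives

$$
t\,x^\top r(Z)x=x^\top(R-R^2/2)x+O(p\,\varepsilon^{2J/5}),\tag{3.10}
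$$

and the remainder tends to zero by the choice of $J$.

*Step 2: a law close to $\pi$.* Let $\Omega_l=I+k_l^2Z^2$. Decompose $\frac12\sum_l\log\det\Omega_l=\Lambda_1(\|a\|^2)+\zeta_1(a)$ into its mean over $T$ and its fluctuation. Explicitly,

$$
\Lambda_1(s)=\tfrac12\sum_l\mathbb E_T\log\det\bigl(I+s\,k_l^2\tau^2t^{-2}T_1^2\bigr).
$$

Since $\mathbb E_T\|T_1\|^4\lesssim1$, we have $|\Lambda_1'|\lesssim\tau^2p/t^2=\sqrt t$ and $|\Lambda_1''|\lesssim\tau^4p/t^4=t/p$. Put $s_0=\mathbb E_\nu\|a\|^2$ and $\lambda=\Lambda_1'(s_0)$, and define

$$
\pi'(u)\propto\mathbf 1_D(u)\gamma(u)\exp\bigl\{t\,x^\top r(Z)x/2+\lambda\|a\|^2\bigr\}\prod_l(\det\Omega_l)^{-1/2}.
$$

By (3.10), $d\pi'/d\pi\propto\mathbf 1_D\exp\{o(1)+q(a)-\zeta_1(a)\}$, where

$$
q(a)=\Lambda_1(s_0)+\lambda(\|a\|^2-s_0)-\Lambda_1(\|a\|^2).
$$

For $\|a\|\le4\sqrt d$, Taylor's formula gives $|q(a)|\lesssim t(\|a\|-\sqrt{s_0})^2$. Under $\nu$, the variable $\|a\|-\sqrt{s_0}$ is sub-Gaussian with a bounded parameter. For the same $a$, (3.2) shows that $\zeta_0(a)$ and $\zeta_1(a)$ are sub-Gaussian in $T$ with parameter $O(\varepsilon/t)=o(1)$. The Cauchy–Schwarz inequality now yields

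$$
\mathbb E_T\int_{\|a\|\le4\sqrt d}|e^{q-\zeta_1}-1|\,e^{-\zeta_0}\,d\nu\to0 .
$$

Together with Lemma 3.2 and $\pi(D)\to1$, this proves $\mathrm{TV}(\pi,\pi')\to0$ in probability.

*Step 3: $\pi'$ is close to a small mixture.* Let $U=(x,a)\sim\pi'$. Given $U$, draw independent vectors

$$
Y_l\sim\mathcal N\bigl(\sqrt t\,\Omega_l^{-1}(\alpha_lI+\beta_lZ)x,\ \Omega_l^{-1}\bigr).
$$

In the joint density, the determinants and all terms containing $\Omega_l^{-1}$ cancel. Using $T_ay=T_ya$, we are left with $\mathbf 1_D(u)\gamma(u)\prod_l\gamma(y_l)$ times the exponential of

$$
-\frac{Jc_0t}2\|x\|^2+\lambda\|a\|^2+\sum_l\Bigl\{\alpha_l\sqrt t\,\langle y_l,x\rangle+\frac{\beta_l\tau}{\sqrt t}\,x^\top T_{y_l}a-\frac{k_l^2\tau^2}{2t^2}\|T_{y_l}a\|^2\Bigr\}.
$$

This expression is quadratic in $(x,a)$. The conditional means of the $Y_l$ are $O(\sqrt{tp})$ and their covariances are at most $I$. So $\max_l\|Y_l\|\le2\sqrt p$ with probability tending to one. On this event,

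$$
\|b_Y\|\lesssim\sqrt{tp},\qquad\|Q_Y\|\lesssim t+\sqrt t+\varepsilon/\sqrt t+\varepsilon^2/t^2\lesssim\sqrt t .
$$

Lemma 2.2(ii) gives $\log N_\delta(\pi)\lesssim tp$. ∎

### 3.6 Critical dimension

The model shows that the general bounds of Section 2 are sharp in the following sense.

**Corollary 3.6.** *Let $n^{1/2}\ll d\ll n$, and take suprema over all log-concave posteriors on $\mathbb R^d$ satisfying (A). Then*

$$
\sup_P\log N^\circ_\delta(P)\asymp(d^4/n)^{1/3}.
$$

*If also $d\le n^{6/11}$, then $\sup_P\log N_\delta(P)\asymp d^{5/2}/n$.*

*Proof.* The upper bounds are Theorem 2.4. For the lower bounds, take the restriction of $\pi$ used in Section 3.5, with $p=\lfloor d/2\rfloor$ and sample size $n/c$. If $d$ is odd, append an independent standard normal coordinate, which cannot decrease either number. Apply Theorem 3.1(i) with $(1+\delta)/2$ in place of $\delta$. The two terms of its minimum are equal at $p=n^{6/11}$. ∎

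Mixtures of moderate size therefore have the same worst-case critical dimension as a single Gaussian. Let $p^2/n\to\infty$ arbitrarily slowly. Since $\delta<1$ is arbitrary in Theorem 3.1, every mixture with at most $\exp(Cn^{1/4})$ components has total variation distance $1-o(1)$ from $\pi$, however it is fitted. For homogeneous mixtures the same holds with $\exp(Cn^{1/3})$ components.

For the marginal posterior, the optimal order $p^2/n$ is reached by sampling the nuisance variable and averaging the conditional Laplace approximations. In this model the construction of Spokoiny (2023b) is thus optimal among all Gaussian mixtures, up to a constant in the exponent. Requiring a common covariance multiplies the exponent by a factor of order $\sqrt{n/p}$.

One case is not settled here. For $d\gg n^{6/11}$ and unrestricted covariances, the worst-case exponent over the whole class (A) lies between $(d^7/n^2)^{1/5}$ and the bound of Theorem 2.4. Proposition 3.5 does not extend directly to that class, because its Step 2 uses the genericity of $T$.

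## A Backward heat flow in high dimension

**Proposition A.1.** *Let $\sigma_0=10^{-4}$. Let $F$ be holomorphic near the ball $\|w\|\le2$ in $\mathbb C^d$, real at real points, and bounded by one on this ball. There is a function $h\ge0$ on $\mathbb R^d$, supported in $\|w\|\le1/2$, such that for $\xi\sim\gamma$ and all real $w$ with $\|w\|\le1/4$,*

$$
\mathbb E\,h\bigl(w+\sqrt{\sigma_0/d}\;\xi\bigr)=(1+O(e^{-d}))\,e^{-dF(w)}.
$$

*Proof. Step 1: a Cauchy estimate.* Let $G$ be holomorphic with $|G|\le1$ on the ball of radius $r+\chi$, where $r\ge1/2$ and $\chi\ge1/d$. We claim that on the ball of radius $r$,

$$
\|\nabla G\|\le1/\chi,\qquad|\Delta G|\le6d/\chi .\tag{A.1}
$$

The first bound is standard. For the second, fix $w$ and choose a real orthonormal basis in which all but two vectors are orthogonal to $\operatorname{Re}w$ and $\operatorname{Im}w$. For such a vector $e$ and $z\in\mathbb C$, we have $\|w+ze\|^2=\|w\|^2+|z|^2$. A disc of radius $\sqrt\chi$ is therefore available, and $|\partial_e^2G|\le2/\chi$. Each of the other two directions contributes at most $2/\chi^2\le2d/\chi$. This proves (A.1). Its point is that the Laplacian costs only one power of $\chi$.

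*Step 2: a truncated series.* Put $F_0=F$ and, with the bilinear dot product,

$$
(k+1)F_{k+1}=-\frac{\Delta F_k}{2d}+\frac12\sum_{i+j=k}\nabla F_i\cdot\nabla F_j .
$$

Let $|\cdot|_s$ be the supremum norm on the ball of radius $1-s$. Define $b_0=1$ and $b_{k+1}=11\sum_{i+j=k}b_ib_j$. Then $b_k$ is $11^k$ times a Catalan number, so $b_k\le44^k$. We show by induction that, with $0^0=1$,

$$
|\nabla F_k|_s\le b_ks^{-k},\qquad|\Delta F_k|_s\le6d\,b_ks^{-k},\qquad k/d\le s\le1/2 .\tag{A.2}
$$

For $k=0$, use (A.1) with $\chi=1$. If (A.2) holds up to $k$, the recursion gives

$$
(k+1)|F_{k+1}|_s\le4s^{-k}\sum_{i+j=k}b_ib_j,\qquad k/d\le s\le1/2 .
$$

For $s\ge(k+1)/d$, use this at $ks/(k+1)$ and apply (A.1) with $\chi=s/(k+1)$. Since $4e<11$, we obtain (A.2) for $k+1$.

Let $K=\lfloor d/2\rfloor$ and $\widehat F(\sigma,w)=\sum_{k\le K}\sigma^kF_k(w)$. On the ball of radius $1/2$, the quantities $|F_k|$, $\|\nabla F_k\|$ and $|\Delta F_k|/(6d)$ are at most $88^k$ for $k\le K$. For $\sigma\le\sigma_0$ we therefore have $|\widehat F|\le2$ there. The residual

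$$
\mathcal R=\partial_\sigma\widehat F+\frac{\Delta\widehat F}{2d}-\frac12\nabla\widehat F\cdot\nabla\widehat F
$$

has no terms of degree less than $K$ in $\sigma$. Hence $|\mathcal R|\le\sum_{k\ge K}(k+4)(88\sigma_0)^k\lesssim de^{-2d}$.

*Step 3: a martingale.* Let $w_\sigma=w+\beta_\sigma/\sqrt d$, where $\beta$ is a standard Brownian motion in $\mathbb R^d$. Let $\vartheta$ be the exit time of $w_\sigma$ from the ball of radius $1/2$. By Itô's formula,

$$
\mathcal M_\sigma=\exp\Bigl\{-d\,\widehat F(\sigma,w_\sigma)+d\int_0^\sigma\mathcal R(s,w_s)\,\mathrm ds\Bigr\},
$$

stopped at $\vartheta\wedge\sigma_0$, is a bounded martingale. Put $h(w)=e^{-d\widehat F(\sigma_0,w)}\mathbf 1\{\|w\|\le1/2\}$.

On $\{\vartheta>\sigma_0\}$ we have $\mathcal M_{\sigma_0}=(1+O(e^{-d}))h(w_{\sigma_0})$. By Lévy's inequality, the complementary event has probability at most $2\mathbb P(\|\xi\|\ge25\sqrt d)\le2e^{-288d}$. On it, both $h$ and the stopped martingale are $O(e^{2d})$. Since $\mathcal M_0=e^{-dF(w)}\ge e^{-d}$, taking expectations proves the claim. ∎

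## B Properties of the random tensor

**Lemma B.1.** *The bounds (3.1) hold with probability tending to one. Moreover, $\mathbb E_T\sup_{\|a\|=1}\|T_a\|^4\lesssim1$.*

*Proof.* For unit vectors $a,b,c$, the variable $b^\top T_ac$ is centered Gaussian with variance at most $6/p$. A union bound over three nets of fixed mesh gives $\mathbb P(\sup_{\|a\|=1}\|T_a\|>s)\le e^{-cps^2}$ for $s\ge C$. This proves the first bound of (3.1) and the moment bound.

Counting the six pairings of indices gives

$$
\mathbb E_T\Phi(B)=(1+2/p)\{(\operatorname{tr}B)I+B^\top\}.
$$

In particular, $\mathbb E_T\|T_a\|_{\rm Fr}^2\ge p$ for a unit vector $a$. The norm $\|T_a\|_{\rm Fr}$ is $\sqrt{6/p}$-Lipschitz in $(g_{ijk})$, so it falls below $\sqrt p/2$ with probability at most $e^{-cp^2}$. A net of small fixed mesh and the first bound give the second bound of (3.1).

The same formula shows that $\|\mathbb E_T\Phi(B)-(\operatorname{tr}B)I\|_{\rm Fr}\le5\|B\|_{\rm Fr}$. Identify $\Phi$ with the matrix $\sum_iT_i\otimes T_i$, and let $T'$ be an independent copy of $T$. Jensen's inequality and the rotation $(T,T')\mapsto(T+T',T-T')/\sqrt2$ give

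$$
\mathbb E\|\Phi-\mathbb E\Phi\|\le\mathbb E\Bigl\|\sum_i(T_i\otimes T_i-T_i'\otimes T_i')\Bigr\|\le2\,\mathbb E\Bigl\|\sum_iT_i\otimes T_i'\Bigr\| .
$$

Expanding both symmetrizations produces 36 terms. Each is distributed as $(6p)^{-1}\sum_iG_i\otimes G_i'$, where the $p\times p$ matrices $G_i,G_i'$ have independent standard normal entries.

We use the matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1): for fixed $k\times k$ matrices $X_i$ and independent random signs, $\mathbb E\|\sum_i\pm X_i\|\le\{2\log(2k)\sum_i\|X_i\|^2\}^{1/2}$. The summands $G_i\otimes G_i'$ are independent and symmetrically distributed, and $\mathbb E\|G_i\|^2\lesssim p$. Hence $\mathbb E\|\Phi-\mathbb E\Phi\|\lesssim\sqrt{p\log p}=o(\theta)$. Markov's inequality completes the proof. ∎
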